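\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\Y{\mathbb Y}\def\HH{\mathbb H}
\def\calS{\mathcal S}\def\calC{\mathcal C}\def\calD{\mathcal D}
\def\one{\mathbf 1}\def\bu{\mathbf u}\def\bz{\mathbf z}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
{\Large An adaptive RKHS regularization that is minimax\\ for every quadratic loss}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Adaptive RKHS regularization of a first-kind Fredholm equation starts from an exploration measure, which is usually prescribed by a formula. We determine the best measure and reproducing kernel for recovering a bounded solution in white noise under an arbitrary compact quadratic loss, and we compare the resulting linear estimator with all estimators. For finitely smoothing operators in any dimension, including deconvolution and the Radon transform, it is minimax up to a constant that depends on neither the loss nor the noise level. The same holds for periodic convolutions with geometrically decaying spectrum. For an arbitrary operator, the factor is at most the logarithm of the effective dimension, and this order is attained under both power and exponential spectrum decay. The main step turns a Gaussian prior into a bounded one without making the problem easier.
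\end{abstract}

\section{Introduction}

We study the recovery of $\phi$ from the noisy integral equation
\begin{equation}\label{eq:model}
y(t)=\int_\calS K(t,s)\phi(s)\,\nu(ds)+\sigma\dot W(t)=:L\phi(t)+\sigma\dot W(t).
\end{equation}
Here $\nu$ is a finite measure, $L:L^2_\nu(\calS)\to\Y$ is compact, and $\dot W$ is white noise on the data space $\Y$. All Hilbert spaces are separable, and $\Y$ is finite-dimensional for discrete observations.

Lu and Ou \cite{LuOu}, building on \cite{LLA}, let the operator choose the regularization norm. They weight the solution space by the \emph{exploration measure} $\rho(ds)\propto\big(\int|K(t,s)|\,\mu(dt)\big)\nu(ds)$, where $\mu$ is the observation measure, and they penalize with the norm of an RKHS generated by the normal operator in $L^2_\rho$. Their small noise analysis, continued in \cite{LangLu,WLY}, compares Hilbert norms once the measure is fixed. This leaves two basic questions. Which exploration measure should be used? And how much is lost by regularizing with a Hilbert norm at all?

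A comparison of measures needs a class of solutions and a loss that do not depend on the measure under test. We assume only that $\|\phi\|_\infty\le1$, and we allow every loss $\|B(\widehat\phi-\phi)\|^2$, where $B\ne0$ is a compact operator from $L^2_\nu$ to a Hilbert space $\HH$. Examples are weighted errors of local averages, negative Sobolev norms, and errors in a finite-dimensional subspace. The benchmark is the minimax risk over all measurable estimators,
\begin{equation}\label{eq:minimax}
R_*=R_*(B,\sigma)=\inf_{\widehat\beta}\ \sup_{\|\phi\|_\infty\le1}\E\|\widehat\beta(y)-B\phi\|^2 .
\end{equation}

Linear estimators are known to attain $R_*$ up to a constant when $B$ has rank one \cite{Donoho}, and when the operator, the loss and the constraint are simultaneously diagonal \cite{DLM}; see also \cite{Pinsker}. For general $L$ and $B$, the best result we know is due to Juditsky and Nemirovski \cite{JN}. If $\calS$ is a grid of $N$ points, their linear estimator has risk at most
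\begin{equation}\label{eq:JN}
6\log\big(8NM_*^2/R_*\big)\,R_*,
\end{equation}
where $M_*^2$ is comparable to the risk without data. The factor diverges as the grid refines and as $R_*\to0$. Logarithmic factors also appear in the results of \cite{JZ,Neykov} on estimation over convex bodies.

\subsection{Main contributions}
\begin{itemize}
\item \emph{A constant factor for every loss.} If $\|L\phi\|\asymp\|\phi\|_{H^{-\alpha}}$, or if $L$ is a periodic convolution with geometrically decaying spectrum, an adaptive RKHS estimator with hyper-parameter $\sigma^2$ attains $R_*$ up to a constant independent of $B$ and $\sigma$. It does so on the whole unit ball of $L^2_\rho$ for an optimal exploration measure $\rho$. Thus the logarithm in \eqref{eq:JN} disappears for these operators.
\item \emph{The exact order of the factor for general kernels.} The factor is always $O(\log(2+d))$, where $d$ is the effective dimension at noise level $\sigma$. This bound does not involve the grid or the loss, and no linear estimator can improve its order in general.
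\end{itemize}

The convex program defining the estimator is the continuum version of the one in \cite{JN}, and its dual variable is a Pietsch measure \cite{Pisier}. Our contribution is the lower bound on $R_*$. The idea of truncating a function while preserving linear constraints comes from the work of Bourgain \cite{Bourgain} and Kislyakov \cite{Kislyakov} on the disc algebra. Our atomic decomposition combines Calder\'on--Zygmund decompositions with vanishing moments \cite{Stein,FJ} and a selection of large subsets like that used for sparse families \cite{LN}.

Section \ref{sec:rkhs} constructs the kernel and the measure. Section \ref{sec:main} states and proves the main theorem, and Section \ref{sec:ex} gives examples. Limitations and open directions are in Sections \ref{sec:lim} and \ref{sec:concl}.

\section{An adaptive RKHS for a given loss}\label{sec:rkhs}

\subsection{Reproducing kernels with bounded diagonal}

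\begin{definition}
Let $\calC$ be the set of operators $C=\sum_iu_i\otimes u_i$ on $L^2_\nu$ whose kernel satisfies $C(s,s):=\sum_iu_i(s)^2\le1$ a.e.
\end{definition}

For each bounded multiplier $v$ we have $\tr(vCv)=\int v^2C(s,s)\,d\nu$. Hence the diagonal does not depend on the representation, $\calC$ is convex, and $0\le C'\le C\in\calC$ implies $C'\in\calC$. By Fatou's lemma, $\calC$ is weak$^*$ closed in the trace class. It is also bounded there, so it is weak$^*$ compact.

Regularization in the RKHS $H_C=C^{1/2}(L^2_\nu)$ with hyper-parameter $\sigma^2$ gives
\begin{equation}\label{eq:est}
\widehat\phi_C=\arg\min_{\phi\in H_C}\big\{\|L\phi\|^2-2\langle y,L\phi\rangle+\sigma^2\|\phi\|_{H_C}^2\big\}=CL^*(LCL^*+\sigma^2)^{-1}y .
\end{equation}
For a Hilbert--Schmidt operator $T:\Y\to\HH$, let
\[
\ell(C,T)=\tr\big[(B-TL)C(B-TL)^*\big]+\sigma^2\|T\|_{HS}^2 .
\]
Its minimizer in $T$ is $T_C=BCL^*(LCL^*+\sigma^2)^{-1}$, so that $T_Cy=B\widehat\phi_C$. The minimum is the Bayes risk for the prior $\mathcal N(0,C)$:
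\begin{equation}\label{eq:post}
\ell(C,T_C)=\tr(BC'B^*),\qquad C'=C-CL^*(LCL^*+\sigma^2)^{-1}LC .
\end{equation}
We define
\[
P=P(B,\sigma)=\sup_{C\in\calC}\ell(C,T_C).
\]

The next lemma is the little Grothendieck theorem \cite{Pisier}.

\begin{lemma}\label{lem:groth}
If $D$ is a bounded operator from $L^2_\nu$ to a Hilbert space and $r$ is a random function with $\E r(s)^2\le1$ a.e., then $\E\|Dr\|^2\le\frac\pi2\sup_{\|\phi\|_\infty\le1}\|D\phi\|^2$.
\end{lemma}
\begin{proof}
Only second moments matter, so we may take $r$ centered Gaussian. The function $\phi(s)=(\E r(s)^2)^{1/2}\operatorname{sign}r(s)$ is bounded by one, and its projection onto the first Gaussian chaos is $\sqrt{2/\pi}\,r$. Thus $\E\|D\phi\|^2\ge\frac2\pi\E\|Dr\|^2$.
\end{proof}

\subsection{The optimal exploration measure}

For a probability measure $\rho\ll\nu$, write $\Theta_\rho=\{\phi\in L^\infty:\|\phi\|_{L^2_\rho}\le1\}$. Every $\Theta_\rho$ contains the unit ball of $L^\infty$.

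\begin{theorem}[Optimal kernel and measure]\label{thm:rho}
The supremum $P$ is attained at some $C=\sum_iu_i\otimes u_i$. Put $T=T_C$, $D=B-TL$ and $w=\sum_iu_i\,D^*Du_i$.
\begin{itemize}
\item[(a)] We have $w\ge0$, $\int w\,d\nu>0$, and
\begin{equation}\label{eq:dom}
\|D\phi\|^2\le\int\phi^2w\,d\nu\quad(\phi\in L^\infty),\qquad \int w\,d\nu+\sigma^2\|T\|_{HS}^2=P .
\end{equation}
\item[(b)] For the exploration measure $\rho=w\nu/\int w\,d\nu$,
\[
R_*\le\sup_{\phi\in\Theta_\rho}\E\|B(\widehat\phi_C-\phi)\|^2\le P .
\]
\item[(c)] Every linear estimator has worst-case risk at least $P$ on every $\Theta_{\rho'}$, and at least $\frac2\pi P$ on the unit ball of $L^\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $B-TL$ is compact, $\ell(\cdot,T)$ is weak$^*$ continuous for each $T$. Hence $\min_T\ell(\cdot,T)$ is upper semicontinuous and has a maximizer $C$. For $C_1\in\calC$, put $C_t=(1-t)C+tC_1$. Then
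\[
P\ge\ell(C_t,T_{C_t})\ge(1-t)P+t\,\ell(C_1,T_{C_t}).
\]
Letting $t\downarrow0$ gives $\ell(C_1,T)\le P$. Thus $C$ maximizes $\tr(DCD^*)$ over $\calC$ with $D$ held fixed.

For bounded $\phi$ and small $t>0$, replace each $u_i$ by $\sqrt{1-t\phi^2}\,u_i$ and add $t\,\phi\otimes\phi$. The new operator lies in $\calC$. Differentiating at $t=0$ gives $\|D\phi\|^2-\int\phi^2w\,d\nu\le0$, and in particular $w\ge0$. Also, $\int w\,d\nu=\tr(DCD^*)$. If $w=0$, then $D=0$ and $\sigma^2T=DCL^*=0$, contradicting $B\ne0$. This proves (a).

Part (b) follows because $Ty$ has risk $\|D\phi\|^2+\sigma^2\|T\|_{HS}^2$. For (c), any Hilbert--Schmidt $T_1$ satisfies $\ell(C,T_1)\ge P$. Now use $\sum_i\|u_i\|_{L^2_{\rho'}}^2\le1$ for the first claim and Lemma \ref{lem:groth} for the second.
\end{proof}

Theorem \ref{thm:rho} identifies the best measure among linear methods. It remains to compare $P$ with $R_*$.

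\section{Minimax optimality of the regularized estimator}\label{sec:main}

The \emph{effective dimension} $d=d(\sigma)$ is the least integer for which some orthogonal projection $\Pi$ on $\Y$ of rank at most $d$ satisfies
\begin{equation}\label{eq:d}
\sup_{\|\phi\|_\infty\le1}\|(I-\Pi)L\phi\|^2\le(d+1)\sigma^2 .
\end{equation}
It is at most the number of observations. It is also at most the number of eigenvalues above $\sigma^2$ of the normal operator in $L^2_\rho$, for any probability measure $\rho$ that makes this operator compact.

\begin{theorem}[Minimax optimality for every loss]\label{thm:main}
The bounds in (a)--(c) hold for every $\sigma>0$ and every compact $B\neq 0$.
\begin{itemize}
\item[(a)] \textbf{Finitely smoothing operators.} Let $\calS=[0,1]^n$ with Lebesgue measure, and extend functions by zero. Assume that, for some $\alpha,c_1,c_2>0$,
\begin{equation}\label{eq:link}
c_1\|\phi\|_{H^{-\alpha}(\R^n)}\le\|L\phi\|\le c_2\|\phi\|_{H^{-\alpha}(\R^n)},\qquad\phi\in L^2(\calS).
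\end{equation}
Then $R_*\le P\le\Gamma R_*$, where $\Gamma$ depends only on $n$, $\alpha$ and $c_2/c_1$.
\item[(b)] \textbf{Exponentially smoothing convolutions.} Let $\calS$ be the circle with normalized measure. Assume that $\|L\phi\|^2=\sum_{l\in\mathbb Z}a_{|l|}^2|\phi_l|^2$, where $\phi_l$ are the Fourier coefficients and $0<a_{l+1}\le qa_l$ for some $q<1$. Then $R_*\le P\le\Gamma R_*$, where $\Gamma$ depends only on $q$.
\item[(c)] \textbf{Arbitrary operators.} There is an absolute constant $\Gamma$ such that
\[
R_*\le P\le\Gamma\log(2+d)\,R_* .
\]
\item[(d)] \textbf{Sharpness.} Let $\theta>0$, and let either $\omega_i=i^{-\theta}$ for all $i$ or $\omega_i=e^{-\theta i}$ for all $i$. There are an operator $L$ on $L^2(0,1)$ with singular values $\omega_i$, noise levels $\sigma_k\to0$, and finite-rank orthogonal projections $B_k$ along which $P/R_*\to\infty$ and $P/R_*\ge c_\theta\log(2+d)$.
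\end{itemize}
\end{theorem}

\begin{remark}
In cases (a) and (b), Theorems \ref{thm:rho} and \ref{thm:main} give
\[
R_*\ \asymp\ \inf_\rho\ \inf_{\widehat\beta}\ \sup_{\phi\in\Theta_\rho}\E\|\widehat\beta-B\phi\|^2
\]
uniformly in $B$ and $\sigma$. So the sup-norm constraint can be exchanged for one weighted $L^2$ constraint at a bounded cost. By (d), an assumption on the spectrum alone cannot guarantee this.
\end{remark}

We prepare the proof with a Gaussian field and four lemmas. Take $C,T,D,w$ from Theorem \ref{thm:rho} and $C'$ from \eqref{eq:post}. Then $C'\in\calC$, $\tr(BC'B^*)=P$, and
\[
LC'L^*=\sigma^2LCL^*(LCL^*+\sigma^2)^{-1}\le\sigma^2I .
\]
Apply $(C')^{1/2}$ to orthonormal eigenvectors of $(C')^{1/2}B^*B(C')^{1/2}$ with positive eigenvalues $\beta_1\ge\beta_2\ge\cdots$, and pad with zeros if there are finitely many. From now on, $u_i$ denotes the resulting functions. They satisfy
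\begin{equation}\label{eq:u}
\sum_iu_i^2\le1,\quad \sum_iLu_i\otimes Lu_i\le\sigma^2I,\quad \langle Bu_i,Bu_l\rangle=\beta_i\delta_{il},\quad\sum_i\beta_i=P .
\end{equation}
Choose $J$ with $\sum_{i<2^{J+1}}\beta_i\ge P/2$. With independent standard Gaussians $z_i$, define
\[
I_j=\{2^j,\dots,2^{j+1}-1\},\qquad g_j=\sum_{i\in I_j}z_iu_i,\qquad g=\sum_{j=0}^Jg_j .
\]
Write $\bu_j=(u_i)_{i\in I_j}$, $\bz_j=(z_i)_{i\in I_j}$, and $\bz_{>j}=(\bz_{j+1},\dots,\bz_J)$.

The field $g$ is not an admissible prior, because it is unbounded. The first lemma says how it may be modified: the dependence on the first $2^{j+1}-1$ variables may add energy of order $2^j\sigma^2$ to the data.

\begin{lemma}[Lower bound from a bounded modification]\label{lem:transfer}
Let $\epsilon_0=1/20$ and $M\ge4$. Let $\Phi$ be a random function determined by $\bz_0,\dots,\bz_J$, with $\|\Phi\|_\infty\le M$. Put $r=\Phi-g$ and $r^j=r-\E[r\mid\bz_{>j}]$. If
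\begin{equation}\label{eq:close}
\E r(s)^2\le\epsilon_0^2\ \text{ a.e.},\qquad \E\|Lr^j\|^2\le\epsilon_0^2\,2^j\sigma^2\quad(0\le j\le J),
\end{equation}
then $P\le64M^2R_*$.
\end{lemma}
\begin{proof}
Let $b_j=\beta_{2^{j+1}-1}$. By monotonicity, $2^{j+1}b_j\ge\sum_{i=2^{j+1}-1}^{2^{j+2}-2}\beta_i$. Hence $\sum_{j\le J}2^jb_j\ge P/4$. Below, $j$ runs over the blocks with $b_j>0$.

Let $\Pi_j$ project onto the span of $\{Bu_i\}_{i\in I_j}$. These projections are mutually orthogonal. Remove from the range of $\Pi_j$ the $\lfloor2^{j-1}\rfloor$ leading left singular directions of $\Pi_jT$. This leaves a projection $\Pi_j'$ of rank $n_j\ge2^{j-1}$ with $\|\Pi_j'T\|^2\le2^{1-j}\|\Pi_jT\|_{HS}^2$. By \eqref{eq:dom} and \eqref{eq:close},
\begin{align*}
\sum_j\E\|\Pi_j'Dr^j\|^2&\le\sum_j\E\|\Pi_j'Dr\|^2\le\epsilon_0^2\int w\,d\nu,\\
\sum_j\E\|\Pi_j'TLr^j\|^2&\le2\epsilon_0^2\sigma^2\|T\|_{HS}^2 .
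\end{align*}
Since $B=D+TL$, it follows that
\begin{equation}\label{eq:Br}
\Big(\sum_j\E\|\Pi_j'Br^j\|^2\Big)^{1/2}\le\epsilon_0\sqrt{3P}\le\sqrt P/8 .
\end{equation}

Generate $y$ from $\phi=\Phi/M$. Comparing its law with the Gaussian law centered at $\E[L\phi\mid\bz_{>j}]$ bounds the conditional mutual information:
\[
\mathcal I(\bz_j;y\mid\bz_{>j})\le\frac{1}{2M^2\sigma^2}\E\Big\|L\Big(\sum_{k\le j}g_k+r^j\Big)\Big\|^2\le\frac{2^{j+1}}{M^2}\le\frac{n_j}4 .
\]
The vector $X_j=\Pi_j'Bg=\Pi_j'Bg_j$ is Gaussian in dimension $n_j$, is independent of $\bz_{>j}$, and has covariance at least $b_jI$. Shannon's lower bound \cite{CT} states that every function $\widehat X_j$ of $(y,\bz_{>j})$ satisfies
\[
\E\|\widehat X_j-X_j\|^2\ge n_jb_j\,e^{-2\mathcal I(X_j;y\mid\bz_{>j})/n_j}\ge2^{j-1}b_je^{-1/2}.
\]
The sum of these bounds exceeds $P/16$.

Given an estimator $\widehat\beta$ with worst-case risk $R$, take $\widehat X_j=\Pi_j'(M\widehat\beta-B\E[r\mid\bz_{>j}])$. Then $\widehat X_j-X_j=M\Pi_j'(\widehat\beta-B\phi)+\Pi_j'Br^j$. The triangle inequality and \eqref{eq:Br} give $\sqrt P/4\le M\sqrt R+\sqrt P/8$.
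\end{proof}

The second lemma truncates a Gaussian function, confines it to a prescribed set, and restores finitely many moments. Here $\xi$ is a standard Gaussian variable and $|\cdot|$ is the Euclidean norm.

\begin{lemma}[Truncation with moments]\label{lem:trunc}
Let $a$ be a bounded vector-valued function, $\bz$ a standard Gaussian vector, and $\gamma=a\cdot\bz$. Let $V\subset L^1_\nu$ be a subspace of dimension at most $p$, where $p\ge1$. Let $G\subset\calS$ be a random set independent of $\bz$. Assume that $t>0$, $0<\delta\le1/(3p)$, and
\[
\P(s\notin G)+\E[\xi^2\one_{|\xi|>t}]\le\delta^2\quad\text{for a.e. }s .
\]
Then there are an event $\Omega$ and a random function $\widetilde\gamma$, both determined by $(\bz,G)$, such that:
\begin{itemize}
\item[(i)] $\widetilde\gamma$ is odd in $\bz$, vanishes outside $G$, and satisfies $|\widetilde\gamma|\le(t+2)|a|$;
\item[(ii)] $\widetilde\gamma-\gamma\perp V$ on $\Omega$, $\widetilde\gamma=0$ on $\Omega^c$, and $\P(\Omega^c)\le3p^2\delta^2$;
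\item[(iii)] $\E(\widetilde\gamma(s)-\gamma(s))^2\le6p\delta\,|a(s)|^2$ a.e.
\end{itemize}
\end{lemma}
\begin{proof}
Regard $V$ as a subspace of $L^1(|a|\nu)$, modulo null functions. By Auerbach's lemma and the Hahn--Banach theorem, it has a basis $q_l$ of norm one, together with functions $|\chi_i|\le1$ such that $\int\chi_iq_l|a|\,d\nu=\delta_{il}$. Define
\[
H=G\cap\{|\gamma|\le t|a|\},\quad X=\sum_l\int_{G^c}|q_l||a|\,d\nu,\quad Y=\sum_l\int_{H^c}|q_l||\gamma|\,d\nu .
\]
Independence gives $\E[\gamma(s)^2\one_{s\notin H}]\le\delta^2|a(s)|^2$. Hence $\E Y^2\le p^2\delta^2$ by Minkowski's inequality. Also, $\E X\le p\delta^2$. Thus $\Omega=\{X\le\frac12,\ Y\le1\}$ has the stated probability.

On $\Omega$, solve the linear system
\[
\sum_ic_i\int_G\chi_iq_l|a|\,d\nu=\int_{H^c}\gamma q_l\,d\nu\quad\text{for all }l .
\]
Its matrix differs from the identity by at most $X$ in the $\ell^1$ operator norm, so $\sum_i|c_i|\le2Y$. Set
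\[
\widetilde\gamma=\one_\Omega\Big(\gamma\one_H+|a|\one_G\sum_ic_i\chi_i\Big).
\]
The set $H$ and the event $\Omega$ are invariant under $\bz\mapsto-\bz$, so (i) and (ii) hold.

On $\Omega$ we have $|\widetilde\gamma-\gamma|\le|\gamma|\one_{H^c}+2Y|a|$, which contributes at most $9p^2\delta^2|a|^2\le3p\delta|a|^2$ to (iii). By Cauchy--Schwarz and $\E\gamma^4=3|a|^4$, the complement contributes at most $3p\delta|a|^2$.
\end{proof}

The last two lemmas concern $\calS=[0,1]^n$, and their constants depend only on $n$ and $\alpha$. Put $m=\lfloor\alpha\rfloor+1$. Let $\calD_k$ be the dyadic subcubes of side $2^{-k}$. For $Q\in\calD_k$, write $x_Q$ for its center and $2Q,4Q$ for its concentric dilates.

Let $V_Q$ be the polynomials of degree less than $m$ if $k\ge1$, and let $V_Q=\{0\}$ if $k=0$. A \emph{$Q$-atom} is a bounded function on $\calS$ that is supported in $4Q$ and orthogonal to $V_Q$. Let $\mathcal F_Q$ consist of the $C^m(\R^n)$ functions supported in $2Q$ whose derivatives of order $i$ are bounded by $2^{ki}$ for $0\le i\le m$. For a vector-valued $u$, put
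\[
\mu_Q(u)=|Q|^{-1}\sup_{\varphi\in\mathcal F_Q}\Big|\int u\varphi\Big| .
\]
Squared norms of vector-valued functions are sums over components.

\begin{lemma}\label{lem:sob}
For finite families of atoms $a_Q$ and for bounded $u$,
\begin{align}
\Big\|\sum_Qa_Q\Big\|_{H^{-\alpha}}^2&\lesssim\sum_k4^{-k\alpha}\sum_{Q\in\calD_k}\|a_Q\|_2^2,\label{eq:synth}\\
\sum_k4^{-k\alpha}\sum_{Q\in\calD_k}|Q|\,\mu_Q(u)^2&\lesssim\|u\|_{H^{-\alpha}}^2 .\label{eq:anal}
\end{align}
\end{lemma}
\begin{proof}
We use $(L^2,H^{\pm m})_{\alpha/m,2}=H^{\pm\alpha}$ and the $J$-method \cite{BL}. They give $\|\sum_kf_k\|_{H^{\pm\alpha}}^2\lesssim\sum_k4^{\pm k\alpha}A_k^2$ whenever $\|f_k\|_2\le A_k$ and $\|f_k\|_{H^{\pm m}}\le2^{\pm km}A_k$.

For \eqref{eq:synth}, take $f_k=\sum_{Q\in\calD_k}a_Q$. Bounded overlap and the Poincar\'e inequality of order $m$ on the cubes $4Q$ give the hypotheses with the minus sign and $A_k^2\lesssim\sum_{Q\in\calD_k}\|a_Q\|_2^2$.

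For \eqref{eq:anal}, fix $\varphi_Q\in\mathcal F_Q$. Then $f_k=\sum_{Q\in\calD_k}c_Q\varphi_Q$ satisfies the hypotheses with the plus sign and $A_k^2\lesssim\sum_{Q\in\calD_k}|Q|c_Q^2$. By duality, each component $v$ of $u$ satisfies $\sum_{k,Q}4^{-k\alpha}|Q|^{-1}(\int v\varphi_Q)^2\lesssim\|v\|_{H^{-\alpha}}^2$. Sum over the components and take the supremum over the $\varphi_Q$.
\end{proof}

The next lemma is the key step for Part (a). It splits all blocks into atoms, controlling their joint amplitude at every point and their energies one by one.

\begin{lemma}[Simultaneous atomic decomposition]\label{lem:atoms}
There is $\kappa=\kappa(n,\alpha)$ with the following property. If vector-valued functions satisfy $\sum_{j=0}^J|\bu_j|^2\le1$, then there are finite decompositions $\bu_j=\sum_Qa_{j,Q}$ into vector-valued $Q$-atoms such that
\begin{align}
\sum_j\Big(\sum_Q|a_{j,Q}(x)|\Big)^2&\le\kappa\quad\text{a.e.},\label{eq:amp}\\
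\sum_k4^{-k\alpha}\sum_{Q\in\calD_k}\|a_{j,Q}\|_2^2&\le\kappa\|\bu_j\|_{H^{-\alpha}}^2\quad\text{for each }j.\label{eq:energy}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: thresholds.} Fix a nonzero $u=\bu_j$ and suppress $j$. On $\calS$, define
\[
\mu_l^*(x)=\sum_{Q\in\calD_l}\frac{\mu_Q(u)}{(1+2^l|x-x_Q|)^{n+1}},\quad t_k=\sum_{l=0}^k2^{(k-l)\alpha/2}\mu_l^*,\quad U_k=u\one_{\{|u|>t_k\}} .
\]
We have $t_{k+1}\ge2^{\alpha/2}t_k$. For $Q\in\calD_k$, the values of $t_k$ on $2Q\cap\calS$ are mutually comparable and are $\gtrsim\mu_Q(u)$. Some $\mu_Q(u)$ is positive, so $\inf_\calS t_k\to\infty$ and $U_k=0$ for large $k$. Cauchy--Schwarz gives $\|\mu_l^*\|_2^2\lesssim\sum_{Q\in\calD_l}|Q|\mu_Q(u)^2$. Young's inequality for sequences and \eqref{eq:anal} then yield
\begin{equation}\label{eq:t}
\sum_k4^{-k\alpha}\|t_k\|_2^2\lesssim\|u\|_{H^{-\alpha}}^2 .
\end{equation}

For $x\in Q\in\calD_k$, let
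\[
h_k(x)=\Big(|Q|^{-1}\int_{2Q}|u|^{3/2}\Big)^{2/3},\qquad \tau_k=\min\{t_k,\ t_k^{-1/2}h_k^{3/2}\},
\]
with $\tau_k=0$ if $t_k=0$. Then
\begin{equation}\label{eq:mom}
\mu_Q(U_k)\lesssim\tau_k(x),\qquad x\in Q\in\calD_k .
\end{equation}
Indeed, the bound by $t_k$ follows from $|u-U_k|\le t_k$, and the other bound follows from $|U_k|\le t_k^{-1/2}|u|^{3/2}$.

\emph{Step 2: sets that carry the corrections.} Since $t_l$ grows geometrically, $\sum_{l\ge k}\tau_l\lesssim\sup_{l\ge k}h_l$. On $Q\in\calD_k$, this supremum is $\lesssim\mathcal M(|u|^{3/2}\one_{2Q})^{2/3}$, where $\mathcal M$ is the Hardy--Littlewood maximal operator. Restore the index $j$ and put
\[
F_k=\sum_j\Big(\sum_{l\ge k}\tau_{j,l}\Big)^2 .
\]
As $\mathcal M$ is bounded on $L^{4/3}$, we obtain $\int_QF_k\lesssim\sum_j\int_{2Q}|\bu_j|^2$. Thus $\int_QF_k\le\kappa_0|Q|$ for a constant $\kappa_0$.

The set $E_k=\{F_k\le2\kappa_0\}$ therefore fills at least half of every cube in $\calD_k$. Considering the first $k$ with $x\in E_k$ gives
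\begin{equation}\label{eq:E}
\sum_j\Big(\sum_k\tau_{j,k}(x)\one_{E_k}(x)\Big)^2\le2\kappa_0 .
\end{equation}

For $Q\in\calD_k$ and $f$ supported in $2Q$, let $[f]_Q$ be the product of $\one_{Q\cap E_k}$ and a polynomial of degree less than $m$, chosen so that $f-[f]_Q$ is orthogonal to all such polynomials. After rescaling $Q$, the Gram matrices of the monomials on sets of at least half measure are uniformly positive definite. This follows from weak$^*$ compactness of $\{0\le v\le1,\ \int v\ge\frac12\}$. Hence $[\,\cdot\,]_Q$ is well defined and linear, and
\begin{equation}\label{eq:rep}
|[f]_Q|\lesssim\one_{Q\cap E_k}\,|Q|^{-1}\max_{|\iota|<m}\Big|\int f(x)\,\big(2^k(x-x_Q)\big)^\iota dx\Big| .
\end{equation}

\emph{Step 3: the atoms.} For each $k$, take smooth functions $N_Q\ge0$, $Q\in\calD_k$, that are supported in $2Q$, sum to one on $\calS$, and lie in a fixed multiple of $\mathcal F_Q$. Suppressing $j$ again, define
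\[
a_Q=(U_k-U_{k+1})N_Q+\sum_{Q'\in\calD_{k+1}}[U_{k+1}N_QN_{Q'}]_{Q'}-[U_kN_Q]_Q .
\]
This function is supported in $4Q\cap\calS$, and its polynomial moments cancel. With $Z_k=\sum_{Q\in\calD_k}[U_kN_Q]_Q$, we have
\[
\sum_{Q\in\calD_k}a_Q=(U_k-Z_k)-(U_{k+1}-Z_{k+1}).
\]
Add $u-U_0+Z_0$ to the atom of level zero, which has no moment condition. The atoms now sum to $u$.

By \eqref{eq:mom} and \eqref{eq:rep}, each bracket of level $k$ is $\lesssim\tau_k\one_{E_k}$. At each point, boundedly many brackets of that level are nonzero. Moreover, $|u-U_0|+\sum_k|U_k-U_{k+1}|=|u|$. Therefore
\[
\sum_Q|a_Q|\lesssim|u|+\sum_k\tau_k\one_{E_k},\qquad \sum_{Q\in\calD_k}|a_Q|\lesssim t_{k+1}.
\]
The first bound and \eqref{eq:E} give \eqref{eq:amp}. The second bound and \eqref{eq:t} give \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The inequality $R_*\le P$ is Theorem \ref{thm:rho}(b).

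\medskip\noindent\textbf{Part (a).} We build $\Phi$ as a martingale that adds the largest block first and freezes at each point when it becomes large there.

Apply Lemma \ref{lem:atoms} to the blocks $\bu_j$, and put $\vartheta_j=\sum_Q|a_{j,Q}|$. Then $\sum_j\vartheta_j^2\le\kappa$. Let $p$ be the dimension of the polynomials of degree less than $m$. Fix $\epsilon\in(0,1]$, to be chosen below, and set $\delta=\epsilon^2/(6p)$. Choose $t$ and $M_0\ge4$ so that
\[
\E[\xi^2\one_{|\xi|>t}]\le\delta^2/2,\qquad 4\kappa/M_0^2\le\delta^2/2 .
\]

Start from $\Phi_{J+1}=0$. For $j=J,\dots,0$, let $G_j=\{|\Phi_{j+1}|\le M_0\}$, which depends only on $\bz_{>j}$. Apply Lemma \ref{lem:trunc} to each $\gamma_{j,Q}=a_{j,Q}\cdot\bz_j$, with $V=V_Q$ and $G=G_j$. Set
\[
\Delta_j=\sum_Q\widetilde\gamma_{j,Q},\qquad\Phi_j=\Phi_{j+1}+\Delta_j,\qquad r_j=\Delta_j-g_j .
\]

We check the hypothesis of that lemma by downward induction. If it holds at step $k$, then (iii) and Minkowski's inequality give
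\begin{equation}\label{eq:rk}
\E r_k(s)^2\le\epsilon^2\vartheta_k(s)^2,\qquad\E\Delta_k(s)^2\le4\vartheta_k(s)^2 .
\end{equation}
Each $\Delta_k$ depends only on $(\bz_k,\bz_{>k})$ and is odd in $\bz_k$. The increments are thus orthogonal, and $\E\Phi_{j+1}(s)^2\le4\kappa$. Hence $\P(s\notin G_j)\le\delta^2/2$, as required at step $j$.

The increment $\Delta_j$ vanishes outside $G_j$ and is bounded by $(t+2)\sqrt\kappa$. Therefore $\Phi=\Phi_0$ satisfies
\[
\|\Phi\|_\infty\le M:=M_0+(t+2)\sqrt\kappa .
\]
The $r_j$ are also martingale differences. So $\E r(s)^2\le\kappa\epsilon^2$ by \eqref{eq:rk}, and $r^j=\sum_{k\le j}r_k$.

Since $\gamma_{j,Q}$ is a $Q$-atom, properties (i) and (ii) show that $\widetilde\gamma_{j,Q}-\gamma_{j,Q}$ is a $Q$-atom both on $\Omega$ and on $\Omega^c$. Combining \eqref{eq:link}, \eqref{eq:synth}, (iii), \eqref{eq:energy} and \eqref{eq:u}, we get
\[
\E\|Lr_j\|^2\lesssim c_2^2\epsilon^2\|\bu_j\|_{H^{-\alpha}}^2\le\frac{c_2^2}{c_1^2}\,\epsilon^2\sum_{i\in I_j}\|Lu_i\|^2\le\frac{c_2^2}{c_1^2}\,\epsilon^22^j\sigma^2 .
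\]
By orthogonality, $\E\|Lr^j\|^2$ obeys twice this bound. Thus \eqref{eq:close} holds for an $\epsilon$ depending only on $n$, $\alpha$ and $c_2/c_1$. Then $M$ depends only on these quantities, and Lemma \ref{lem:transfer} proves (a).

\medskip\noindent\textbf{Part (b).} Constants here depend only on $q$. Let $N$ be the number of $l\ge0$ with $a_l\ge\sigma$, and let $e_l$, $l\in\mathbb Z$, be the real orthonormal Fourier basis. Split $g=g^{\rm lo}+g^{\rm hi}$ into the frequencies $|l|<N$ and $|l|\ge N$. Note that $\sum_{|l|<N}\sigma/a_{|l|}\le2/(1-q)$.

By \eqref{eq:u}, the vector $(a_{|l|}\langle g,e_l\rangle)_l$ has covariance at most $\sigma^2I$. Hence $\E g^{\rm lo}(s)^2\lesssim1$, $\E g^{\rm hi}(s)^2\lesssim1$, and
\[
\E\|Bg^{\rm lo}\|^2\le\sum_{|l|<N}\sigma^2a_{|l|}^{-2}\|Be_l\|^2\lesssim R_* .
\]
For the last inequality, use the prior $\frac{1-q}3\sum_{|l|<N}\pm(\sigma/a_{|l|})e_l$ with independent signs, which is bounded by one. The signs remain independent given $y$, and each has expected posterior variance at least an absolute constant.

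Let $X$ be the space of real bounded functions with no frequencies $|l|<N$, and let $\|B\|_X$ be the norm of $B$ on $(X,\|\cdot\|_\infty)$. In the unit ball of $X$ we have $\|L\phi\|\le\sigma$. The two-point prior $\pm\phi$ therefore gives $\|B\|_X^2\lesssim R_*$. Since $P\le2\E\|Bg\|^2$, it remains to show
\begin{equation}\label{eq:hi}
\E\|Bg^{\rm hi}\|^2\lesssim\|B\|_X^2 .
\end{equation}

For $N=0$, this is Lemma \ref{lem:groth}. For $N\ge1$, let $F_i$, $i\in\{-1,0,1\}$, be convolution with the modulated Fej\'er kernel whose multiplier is $(1-|l-iN|/N)_+$. Each kernel has $L^1$ norm one. The operator $A=I-F_{-1}-F_0-F_1$ maps real bounded functions into $X$, and
\[
\phi=A\phi+2\operatorname{Re}F_1\phi\quad\text{for }\phi\in X .
\]
Lemma \ref{lem:groth}, applied to $BA$, bounds the contribution of the first term to \eqref{eq:hi}.

For the second term we use Bourgain's theorem \cite{Bourgain}: every bounded operator $U$ from the disc algebra to a Hilbert space satisfies
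\[
\sum_i\|Uf_i\|^2\le\Gamma_0\|U\|^2\Big\|\sum_i|f_i|^2\Big\|_\infty
\]
for all finite families, with an absolute constant $\Gamma_0$. Complexify $B$ and take $Uf=B(e^{\mathrm iNs}f)$, so that $\|U\|\le2\|B\|_X$. Apply the theorem to the analytic polynomials $f_i=e^{-\mathrm iNs}F_1u_i^{\rm hi}$, $i<2^{J+1}$. By Minkowski's inequality, $\|\sum_i|f_i|^2\|_\infty\le\|\E(g^{\rm hi})^2\|_\infty\lesssim1$. This proves \eqref{eq:hi}.

\medskip\noindent\textbf{Part (c).} Take $\Pi$ from \eqref{eq:d}. Apply Lemma \ref{lem:trunc} once, with
\[
\gamma=g,\quad G=\calS,\quad V=L^*\Pi\Y,\quad p=d+1,\quad\delta=\epsilon_0^2/(13p^2).
\]
We can take $t^2\lesssim\log(2+d)$. Let $\Phi=\widetilde\gamma$ and $r=\Phi-g$. Then $\|\Phi\|_\infty\le t+2$ and $\E r(s)^2\le6p\delta\le\epsilon_0^2$. Lemma \ref{lem:groth} and \eqref{eq:d} give
\[
\E\|(I-\Pi)Lr\|^2\le3\pi p^2\delta\sigma^2 .
\]
On $\Omega$ we have $\Pi Lr=0$, and on $\Omega^c$ we have $r=-g$. By \eqref{eq:u}, the Gaussian vector $\Pi Lg$ satisfies $\E\|\Pi Lg\|^4\le3(p\sigma^2)^2$. Cauchy--Schwarz then gives $\E\|\Pi Lr\|^2\le3p^2\delta\sigma^2$. Hence $\E\|Lr^j\|^2\le\E\|Lr\|^2\le\epsilon_0^2\sigma^2$, and Lemma \ref{lem:transfer} applies with $M=t+4$.

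\medskip\noindent\textbf{Part (d).} We hide almost Euclidean sections of the cube in the poorly observed directions.

For each $k\ge1$, take a $\frac12$-net of the unit sphere in $\R^k$ with at most $5^k$ points, and complete each point to an orthonormal basis. This gives a list of $N_k\le k5^k$ unit vectors $x_i$. Divide $[2^{-k},2^{1-k})$ into $N_k$ equal cells, and let $W_k$ be the step functions on these cells. For $v\in\R^k$, let $S_kv\in W_k$ equal $x_i\cdot v$ on cell $i$. Then
\begin{equation}\label{eq:section}
\|S_kv\|_2^2=2^{-k}|v|^2/k,\qquad\|S_kv\|_\infty\ge|v|/2 .
\end{equation}
Let $B_k$ project onto $S_k\R^k$, and let $W_k'$ be its orthogonal complement in $W_k$. Put
\[
M_k=2(N_1+\dots+N_k),\qquad\sigma_k=\omega_{M_k}/(2^kN_k).
\]

We let $L$ be diagonal, with entries $\omega_i$, in the following orthonormal basis. Bases of $W_1',W_2',\dots$ occupy the successive odd positions. The even positions hold bases of the spaces $S_k\R^k$ and of the infinite-dimensional complement of $\bigoplus_kW_k$. The basis of $S_k\R^k$ is placed late enough that its singular values are at most $\sigma_k$.

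For standard Gaussian $\bz$, the covariance of $S_k\bz$ lies in $\calC$. Its $k$ independent coordinates have variance $2^{-k}/k\le1$, and the data at noise level $\sigma_k$ reduce each variance by at most half. Thus $P\ge2^{-k-1}$.

To bound $R_*$, let $h$ be the projection of $\phi$ onto $W_k'$. Inverting $L$ on $W_k'$ gives an estimator $\widehat h$ with
\[
\E\|\widehat h-h\|_\infty^2\le2^kN_k\cdot N_k\sigma_k^2/\omega_{M_k}^2\le1 .
\]
The function $B_k\phi+h$ consists of cell averages of $\phi$, so it is bounded by one. Choose $\widehat\beta\in S_k\R^k$ measurably to minimize $\|\widehat\beta+\widehat h\|_\infty$. Then $\|\widehat\beta-B_k\phi\|_\infty\le2(1+\|\widehat h-h\|_\infty)$, and \eqref{eq:section} yields $R_*\le64\cdot2^{-k}/k$.

Consequently, $P/R_*\ge k/128$. For both spectra, $d\le\#\{i:\omega_i>\sigma_k\}\le e^{O_\theta(k)}$, which completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

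\paragraph{Classical operators.} Condition \eqref{eq:link} holds for convolution on $\R^n$ with a symbol of modulus comparable to $(1+|\zeta|)^{-\alpha}$. It holds for the Radon transform with $\alpha=(n-1)/2$ \cite[Theorem II.5.1]{Natterer}. By rescaling, any cube may replace $[0,1]^n$. Part (b) covers the Poisson kernel and the heat kernel on the circle.

\paragraph{The kernels of Lu and Ou.} Take $s\in[1,5]$ and $t\in[0,5]$ as in \cite{LuOu}, with Lebesgue measures. For $K_{exp}(t,s)=s^{-2}e^{-st}$, Taylor expansion gives $d=O(\log(1/\sigma))$. By Part (c), the factor is $O(\log\log(1/\sigma))$ for all losses. For their second kernel, the factor is bounded.

\begin{proposition}
The kernel $K_{poly}(t,s)=s^{-1}|\sin(st+1)|$ satisfies \eqref{eq:link} with $\alpha=2$.
\end{proposition}
\begin{proof}
By duality, it suffices to show that $L^*$ maps $L^2(0,5)$ boundedly onto $H^2(1,5)$. With $\eta_k=k\pi-1$ and $v$ extended by zero,
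\[
(sL^*v)''(s)=\sum_{k\ge1}2\eta_k^2s^{-3}v(\eta_k/s)-\int_0^5t^2|\sin(st+1)|v(t)\,dt .
\]
The sum is finite and the integral operator is compact, so $L^*$ is bounded into $H^2$.

Restrict $v$ to $(\eta_1/5,\eta_1)$. The term $k=1$ is then an isomorphism $v\mapsto f$ onto $L^2(1,5)$. The other terms of the sum at $s$ involve only $f(s\eta_1/\eta_k)$, with $\eta_1/\eta_k<\frac12$, so they form a nilpotent perturbation. Hence the sum is surjective, and the range of $L^*$ is closed and of finite codimension in $H^2$.

A functional annihilating this range annihilates $s^{-1}\sin(st+1)$ for $0<t<\eta_1/5$. Expanding in $t$ shows that it annihilates all polynomials, so it is zero.
\end{proof}

\paragraph{The measure must depend on the problem being posed.} Assume \eqref{eq:link}, and let $\rho$ be chosen without knowledge of $B$. For small $\sigma$, take a dyadic cube $Q$ of side $h\asymp\sigma^{1/\alpha}$ with $\rho(Q)\le h^n$. Let $\psi$ be a $Q$-atom supported in $Q$, with $|\psi|\le1$ and $\int\psi^2\asymp h^n$. For $B\phi=\int\phi\psi$, the zero estimator gives $R_*\le h^{2n}$.

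On the other hand, $\phi=h^{-n/2}\psi$ lies in $\Theta_\rho$, and $\|L\phi\|\lesssim\sigma$ by \eqref{eq:synth}. The two-point prior $\pm\phi$ shows that the minimax risk on $\Theta_\rho$ is $\gtrsim h^n$. Thus every loss-independent measure, including that of \cite{LuOu}, overstates the difficulty of some loss by a factor $\gtrsim\sigma^{-n/\alpha}$.

\section{Discussions and limitations}\label{sec:lim}

\paragraph{Scope of the comparison.} The lower bounds apply to all estimators, including those using non-Hilbert penalties, data-dependent weights or early stopping. We have not optimized the constants. Parts (a) and (b) require continuum observations. For finitely many observations we prove only Part (c), and we have not removed the iterated logarithm for $K_{exp}$.

\paragraph{Practical computations.} The optimal kernel depends on $L$, on $B$, and on the ratio of $\sigma$ to the bound on $\phi$, and we assume these are known. It generally differs from the kernel in \cite{LuOu}. On a finite grid, $C$ and $w$ solve the dual pair of semidefinite programs in \cite{JN}. We have not studied their numerical solution at large scale.

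\section{Conclusion and future work}\label{sec:concl}

For bounded solutions of finitely smoothing equations, and of periodic convolution equations with geometric spectrum decay, a suitably chosen Hilbert norm loses only a constant against all estimators, whatever the quadratic loss. The right exploration measure is the dual variable of the pointwise bound on the reproducing kernel. For general kernels, the worst-case price of linear regularization is of the order of the logarithm of the effective dimension. Natural next problems are to characterize the kernels for which the price is bounded, and to adapt to an unknown noise level and solution bound.

\end{document}
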